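# Consistency of Synchronous Residual Gradient Learning with Grid Based Function Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

The synchronous residual gradient (RG) algorithm converges for every set of transitions (Merke & Schoknecht, 2004). In this paper we ask whether its limit approaches the value function when an interpolating grid is refined. We take smooth deterministic dynamics, smooth rewards and transitions that cover the state space. For dynamics transversal to the grid we prove a necessary and sufficient condition: RG recovers every $C^2$ value function if and only if solutions of the Bellman equation are unique in the Sobolev space $H^2$. For a stable linear system with eigenvalue moduli $\lambda_1\ge\dots\ge\lambda_d$ and discount factor $\gamma$, this means $\gamma^2\le\min_k\lambda_1\cdots\lambda_k/\lambda_k^4$. Above this threshold RG fails for generic rewards, including cases where TD(0) succeeds on the same data. For nonsingular dynamics with Lipschitz constant $\Lambda$ in dimension $d\le4$, we show that $\gamma^2\Lambda^d<1$ guarantees success and that the constant 1 is sharp. The counterexample exists in every dimension, including one. In it RG converges to a sum over *past* rewards and has the wrong sign.

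## 1. Introduction

Policy evaluation is the part of reinforcement learning (RL) that assigns to each state the discounted reward which a fixed policy collects from it. On a continuous state space this value function has to be approximated. A classical choice stores one weight per grid node and interpolates linearly on the simplices of the Kuhn triangulation (Davies, 1997). The weights can be fitted to observed transitions by repeated synchronous updates.

In (Merke & Schoknecht, 2004) such updates were analysed as matrix iterations. The uniform RL algorithm was shown to diverge on a grid with a single cell. This left the RG algorithm (Baird, 1995) as the one rule of that framework known to converge for arbitrary transitions. On interpolating grids it even admits a learning rate independent of the data (Schoknecht & Merke, 2003). These results concern a fixed grid. We ask whether RG is *consistent*, i.e. whether its limit tends to the value function as the grid is refined. Since RG has a well-known bias in stochastic environments, we consider deterministic ones.

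Convergence under refinement is known for schemes that back up values at the nodes (Munos & Moore, 1999). For residual minimisation, the usual analysis bounds the value error by the residual times a coefficient of distribution mismatch (Munos, 2003; Maillard et al., 2010). For a stable linear system $x\mapsto Ax$ with uniformly sampled states, this type of argument covers $\gamma^2<|\det A|$. We determine the exact range, which is larger.

It is also known that small residuals can mislead. In (Munos et al., 1999) gradient descent was observed to find unwanted generalised solutions of the nonlinear Hamilton–Jacobi–Bellman equation; see also (Esteve-Yagüe et al., 2026). In (Wang et al., 2022) inaccurate functions with a small residual were constructed for such equations in high dimension. Unwanted solutions also arise from missing transitions (Fujimoto et al., 2022) and from the optimality equation of linear-quadratic control (You et al., 2025). These results do not say what the global minimiser does under refinement in our setting, where the equation is linear, the data cover the state space and the minimiser is unique.

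Our main theorem shows that RG selects a solution of the Bellman equation whose $H^2$ norm is minimal up to a constant factor. It does so even if this solution is unbounded, and hence is not the value function. This yields what is, to our knowledge, the first necessary and sufficient condition of consistency for RG on grids. We evaluate the condition for linear systems and compare RG with TD(0). Finally, we construct systems for which the wrong limit can be written down explicitly.

## 2. Consistency Results

Let the state space $\Omega$ be $[0,1]^d$ or $[-1,1]^d$. The policy induces a Lipschitz map $f:\Omega\to\Omega$ and a continuous reward $r$. For $\gamma\in(0,1)$ the Bellman equation is

$$BV=r,\qquad Bv:=v-\gamma\,v\circ f. \tag{1}$$

We have $\|Bv\|_\infty\ge(1-\gamma)\|v\|_\infty$, and the value function $V=\sum_{n\ge0}\gamma^n r\circ f^n$ is the only bounded solution. We write $\|\cdot\|$ for the norm of $L^2(\Omega)$, and $H^k$ for the space of functions with weak derivatives up to order $k$ in $L^2(\Omega)$. Equations between such functions hold almost everywhere. We call $f$ *nonsingular* if preimages of null sets are null sets.

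For $1/h\in\mathbb N$, the Kuhn triangulation of width $h$ is cut out by the hyperplanes

$$\nu^\top x\in h\mathbb Z,\qquad \nu\in\mathcal N:=\{e_i\}\cup\{e_i-e_j\mid i<j\}.$$

Its hat functions $\varphi=(\varphi_1,\dots,\varphi_F)^\top$ span the space $S_h$ of continuous functions that are affine on each simplex. Interpolation at the nodes is denoted by $I_h$.

Given transitions $x_i\to f(x_i)$ with rewards $\rho_i=r(x_i)$, the synchronous RG algorithm is

$$w(k+1)=(I-\alpha DD^\top)w(k)-\alpha D\rho,$$

where $D$ has columns $\gamma\varphi(f(x_i))-\varphi(x_i)$. It converges for small $\alpha>0$ (Merke & Schoknecht, 2004, corollary 1). Let $V_h\in S_h$ be the function represented by its limit. Let $\mu_h$ be the empirical distribution of the $x_i$, and let $\|\cdot\|_h$ be the norm of $L^2(\mu_h)$. The fixed point equation says that $BV_h$ is the orthogonal projection of $r$ onto $BS_h$. Hence

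$$\|B(V_h-v)\|_h\le\|r-Bv\|_h\qquad\text{for all }v\in S_h. \tag{2}$$

We assume throughout that the data cover the state space. That is, there are a constant $\kappa$ and integers $q_h\to\infty$ such that

$$\kappa^{-1}|Q|\le\mu_h(Q)\le\kappa|Q| \tag{3}$$

for all cells $Q$ of a partition of $\Omega$ into cubes of width $h/q_h$. The growth of $q_h$ may be arbitrarily slow. By Chernoff's bound, $m$ independent uniform start states almost surely satisfy (3) for small $h$ if $m/(F\log F)\to\infty$. We also admit the uniform distribution itself as $\mu_h$, which corresponds to unlimited data.

On each cell, $\sup_Q|g|\le\inf_Q|g|+\operatorname{diam}(Q)\operatorname{Lip}(g|_Q)$. Thus for every union $X$ of cells

$$\int_X g^2\,dx\le 2\kappa\int_X g^2\,d\mu_h+2d\,\frac{h^2}{q_h^2}\sum_{Q\subset X}|Q|\operatorname{Lip}(g|_Q)^2. \tag{4}$$

The property under study is

$$\texttt{Cons}(V):\Longleftrightarrow \lim_{h\to0}\|V_h-V\|=0\quad\text{for the reward } r=BV.$$

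From now on $h$ is sufficiently small. Unless stated otherwise, the positive constants $c,C$ depend only on $d,f,\gamma,\kappa$. We begin with a sufficient condition.

**Proposition 1** *The function $V_h$ is unique, and*

$$\|V_h-V\|_\infty\le Ch^{-d/2}\|V-I_hV\|_\infty.$$

*If $f$ is nonsingular and $\|V-I_hV\|_\infty=O(h^{d/2})$, then $\texttt{Cons}(V)$ holds. In particular, it holds if $f,r\in C^2$, the map $f$ is nonsingular with Lipschitz constant $\Lambda$, and*

$$d\le4,\qquad\gamma^2\Lambda^d<1. \tag{5}$$

*Proof:* For $v\in S_h$, the function $|Bv|$ is somewhere at least $(1-\gamma)\|v\|_\infty$, and its Lipschitz constant is at most $C\|v\|_\infty/h$. It therefore exceeds half that value within a ball of radius $ch$. By (3) and (4),

$$\|v\|_\infty\le Ch^{-d/2}\|Bv\|_h,\qquad \|Bv\|\le C\|Bv\|_h+C\|v\|_\infty/q_h. \tag{6}$$

This gives uniqueness. Applying (2) and (6) to $e_h=V_h-I_hV$ gives the error bound.

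Under the second hypothesis, $e_h$ is uniformly bounded and $\|Be_h\|\to0$. Since $f$ is nonsingular, $(Be_h)\circ f^n\to0$ in measure for each $n$. Dominated convergence in $e_h=\sum_n\gamma^n(Be_h)\circ f^n$ yields $\|e_h\|\to0$.

Under (5) we may assume $\Lambda>1$. By the chain rule, the second derivatives of $r\circ f^n$ are $O(\Lambda^{2n})$. Its interpolation error is therefore $O(\min\{1,(h\Lambda^n)^2\})$, which is $O((h\Lambda^n)^{d/2})$. Summing with weights $\gamma^n$ gives $\|V-I_hV\|_\infty=O(h^{d/2})$. ♢

To state an exact condition we define two properties:

$$\texttt{Trans}(f):\Longleftrightarrow f\in C^2,\ \det f'(x)\ne0,\ f'(x)^\top\nu\notin\mathbb R\nu'\quad\text{for all }x\in\Omega,\ \nu,\nu'\in\mathcal N,$$

$$\texttt{Unique}(f,\gamma):\Longleftrightarrow u\in H^2\text{ and }Bu=0\text{ imply }u=0.$$

The first says that the grid and its preimage under $f$ are nowhere tangent. It is an open condition, and for $d\ge2$ almost every linear map satisfies it.

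Under $\texttt{Trans}(f)$, finitely many sets on which $f$ is a diffeomorphism cover $\Omega$. Hence $\|g\circ f\|\le C\|g\|$, and $B$ is bounded on $L^2$ and on $H^2$. Moreover, a ball of radius $O(h)$ meets $f(T)$ for only $O(1)$ simplices $T$, because these simplices lie in a preimage of volume $O(h^d)$. We refer to this fact as *bounded overlap*.

Functions in $S_h$ have kinks in place of second derivatives. Let $j_E(v)$ be the length of the jump of $\nabla v$ across an interior facet $E$, and put

$$[v]_h^2:=h^{d-2}\sum_E j_E(v)^2,\qquad N_h(v):=\|v\|_{H^1}+[v]_h.$$

The next proposition collects standard finite element facts, which show that $N_h$ is a discrete $H^2$ norm.

**Proposition 2**

*(a) For $W\in H^2$ there is $v\in S_h$ with $h^{-2}\|W-v\|+N_h(v)\le C\|W\|_{H^2}$.*

*(b) For $v\in S_h$ there is an affine function $\ell$ with $\|v-\ell\|_{H^1}\le C[v]_h$.*

*(c) If $v_h\in S_h$ and $\limsup_{h\to0}N_h(v_h)\le M$, then $(v_h)$ is relatively compact in $L^2$, and every limit point $U$ satisfies $\|U\|_{H^2}\le CM$.*

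*Proof:* The interpolant $v$ of (Scott & Zhang, 1990) satisfies $\|W-v\|+h\|\nabla(W-v)\|\le Ch^2\|W\|_{H^2}$. Let $T,T'$ share the facet $E$. Compare $\nabla v$ with the mean of $\nabla W$ on $T\cup T'$. Poincaré's inequality gives

$$h^dj_E(v)^2\le C\int_{T\cup T'}\big(|\nabla(W-v)|^2+h^2|\nabla^2W|^2\big).$$

Summation proves (a).

Given any $v\in S_h$, assign to each node the gradient of $v$ on one adjacent simplex, and let $G\in S_h^d$ interpolate these vectors. At a vertex of $T$, the vector $G$ differs from $\nabla v|_T$ by at most the sum of the jumps across the facets containing that vertex. Hence

$$\|G-\nabla v\|+h\|\nabla G\|\le Ch[v]_h.$$

Two applications of Poincaré's inequality give (b). In (c), compactness follows from Rellich's theorem. The corresponding fields $G_h$ have $H^1$ norm asymptotically at most $CM$, and along a subsequence they converge weakly to $\nabla U$. ♢

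The key observation is that the kinks of $v$ cannot be cancelled by those of $v\circ f$, because they lie on transversal surfaces. The Bellman residual therefore penalises curvature. This resembles locking in finite element methods (Babuška & Suri, 1992).

**Proposition 3** *If $\texttt{Trans}(f)$ holds, then $N_h(v)\le Ch^{-2}\|Bv\|_h$ for all $v\in S_h$.*

*Proof:* For each interior facet $E$ we first find a ball $X_E$ of radius $ch$ with three properties. It is centred on $E$, it lies in the two simplices adjacent to $E$, and $f(X_E)$ lies in a single simplex.

Take a $(d-1)$-dimensional disc in $E$ of radius $c_0h$ about the barycentre. Choose $c_0$ so small that the concentric ball of radius $2c_0h$ lies in the two adjacent simplices. Fix $\nu\in\mathcal N$. By transversality and compactness, there is a unit direction parallel to $E$ in which $\nu^\top f$ has derivative at least $c$ throughout the disc. Also, $\nu^\top f$ varies by at most $Ch$ on the disc. By Fubini's theorem, the points where $\nu^\top f$ is within $\eta h$ of $h\mathbb Z$ fill a fraction at most $C\eta$ of the disc. For a small fixed $\eta$, some point $y$ avoids these sets for all $\nu$. A ball of sufficiently small radius $ch$ about $y$ has the three properties.

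Let $n_E$ be a unit normal of $E$, and consider the functions

$$g(x)=a\max\{0,n_E^\top(x-y)\}+p(x),$$

where $p$ is a polynomial of degree at most two. Let $X_E'$ be the concentric ball of half the radius. After rescaling and rotation these functions form a fixed finite-dimensional space, in which $g|_{X_E'}$ determines $a$ and $p$. Equivalence of norms gives

$$|a|+\operatorname{Lip}(g|_{X_E})\le Ch^{-1-d/2}\|g\|_{L^2(X_E')}.$$

Apply (4) to the cells that meet $X_E'$. They lie in $X_E$, and the last term of (4) can be absorbed because $q_h\to\infty$. We obtain

$$h^{d+2}a^2\le C\int_{X_E}g^2\,d\mu_h. \tag{7}$$

On $X_E$ the vector $(\nabla v)\circ f$ is constant. Expand $f$ to second order about $y$. Then $Bv$ equals a function $g$ as above with $|a|=j_E(v)$, up to an error $o(h^2)|(\nabla v)\circ f|$. The $o$-term is uniform in $E$ and $v$. Since $\mu_h(X_E)\le C|X_E|$, inequality (7) yields

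$$h^{d+2}j_E(v)^2\le C\int_{X_E}(Bv)^2d\mu_h+o(h^4)\int_{X_E}|(\nabla v)\circ f|^2dx.$$

Each point lies in a bounded number of these balls. Summation gives

$$[v]_h\le Ch^{-2}\|Bv\|_h+o(1)\|\nabla v\|. \tag{8}$$

It remains to control the affine part. Write $v=\ell+u$ as in proposition 2(b). The function $|B\ell|$ is somewhere at least $(1-\gamma)\|\ell\|_\infty$ and has Lipschitz constant at most $C\|\ell\|_\infty$. Thus $\|\ell\|_{H^1}\le C\|B\ell\|_h$. On each simplex $\sup_T|u|\le Ch^{-d/2}\|u\|_{L^2(T)}$, so (3) and bounded overlap give $\|Bu\|_h\le C\|u\|$. Consequently

$$\|v\|_{H^1}\le C\|Bv\|_h+C[v]_h.$$

Inserting this into (8) and absorbing the last term proves the claim. ♢

We can now prove the main theorem. The idea is that *every* $H^2$ solution of (1), bounded or not, provides a grid function with residual of order $h^2$. The RG limit does at least as well, and by proposition 3 it must then be about as smooth.

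**Theorem 1** *Assume $\texttt{Trans}(f)$. Let $r\in C^2$, and suppose that (1) has a solution in $H^2$. Then $(V_h)$ is relatively compact in $L^2$. Every limit point $U$ solves (1) and satisfies*

$$\|U\|_{H^2}\le C\inf\{\|W\|_{H^2}\mid W\in H^2,\ BW=r\}. \tag{9}$$

*Furthermore,*

$$\texttt{Cons}(V)\text{ for all }V\in C^2\iff\texttt{Unique}(f,\gamma). \tag{10}$$

*If $\texttt{Unique}(f,\gamma)$ fails, then $\texttt{Cons}(V)$ fails on an open dense subset of $C^2$. In that case, for each $\varepsilon>0$ there is a polynomial $V\ne0$ with $\limsup_{h\to0}\|V_h\|\le\varepsilon\|V\|$.*

*Proof:* Let $W\in H^2$ solve (1). Take $v$ from proposition 2(a) and put $g=Bv-r=B(v-W)$. Then $\|g\|\le Ch^2\|W\|_{H^2}$. We need the same bound in the sample norm.

For a simplex $T$, the image $f(T)$ lies in a ball of radius $Ch$. Let $p_T$ be the gradient of $v$ on one simplex meeting this ball. Let $\sigma_T$ be the sum of the jumps $j_E(v)$ over the facets meeting it. Within the ball, $v$ differs from an affine function with gradient $p_T$ by at most $Ch\sigma_T$. Expanding $f$ and $r$, we see that $g$ differs on $T$ from an affine function by at most

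$$\epsilon_T=Ch\sigma_T+Ch^2\big(|p_T|+\sup\nolimits_T|\nabla^2r|\big).$$

Equivalence of norms for affine functions gives $\sup_T|g|\le Ch^{-d/2}\|g\|_{L^2(T)}+C\epsilon_T$. By (3) and bounded overlap,

$$\|g\|_h^2\le C\|g\|^2+Ch^4\Big(N_h(v)^2+\sum_T|T|\sup\nolimits_T|\nabla^2r|^2\Big).$$

The last sum tends to $\|\nabla^2r\|^2$, which is at most $C\|W\|_{H^2}^2$ because $r=BW$. Hence $\limsup h^{-2}\|g\|_h\le C\|W\|_{H^2}$.

By (2) and proposition 3, $N_h(V_h-v)\le Ch^{-2}\|g\|_h$. Therefore $\limsup N_h(V_h)\le C\|W\|_{H^2}$. Proposition 2(c) gives compactness and, as $W$ was arbitrary, (9). By (4) and bounded overlap,

$$\|B(V_h-v)\|\le C\|g\|_h+Ch\|\nabla(V_h-v)\|\to0.$$

Thus $BV_h\to r$ in $L^2$, and every limit point solves (1).

If $\texttt{Unique}(f,\gamma)$ holds and $V\in C^2$, the only possible limit point is $V$. This proves one direction of (10).

Conversely, let $0\ne u\in H^2$ satisfy $Bu=0$. Polynomials are dense in $H^2$, so we can choose a polynomial $V$ arbitrarily close to $u$. The function $W=V-u$ solves (1) for the reward $BV$. By compactness and (9),

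$$\limsup_{h\to0}\|V_h\|\le C\|V-u\|_{H^2}.$$

The right side is arbitrarily small, whereas $\|V\|$ is close to $\|u\|>0$. This proves the other direction and the last assertion.

Finally, $V\mapsto\limsup\|V_h-V\|$ is a seminorm on $C^2$, and it is continuous by (9). Its null space is a closed subspace, which we have just shown to be proper. The complement is therefore open and dense. ♢

A simple example shows why transversality is needed. Let $f(x)=x/2$ and $\gamma=2^{-s}$. Then $u(x)=|x|^{-s}$ satisfies $Bu=0$, and it lies in $H^2$ if $s<d/2-2$. However, the kinks of $v\circ f$ now lie on the grid, so $BS_h=S_h$. For uniform $\mu_h$, the function $BV_h$ is then the $L^2$ projection of $r$ onto $S_h$. These projections are uniformly bounded in the maximum norm (Douglas et al., 1975). Hence $BV_h\to r$ and $V_h\to V$ uniformly, even when $\texttt{Unique}(f,\gamma)$ fails.

## 3. Application to Linear and Nonlinear Systems

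### 3.1. Linear Systems

Let $\Omega=[-1,1]^d$ and $f(x)=Ax$, where $A\Omega\subset\Omega$. Suppose that the eigenvalues of $A$, counted with multiplicity, have moduli $1>\lambda_1\ge\dots\ge\lambda_d>0$. Then $V\in C^2$ if and only if $r\in C^2$. Condition (10) becomes a condition on the spectrum alone, whether or not $A$ is diagonalisable.

**Theorem 2** *Assume $\texttt{Trans}(f)$. The RG algorithm is consistent for all rewards $r\in C^2$ if and only if*

$$\gamma^2\le\min_{1\le k\le d}\frac{\lambda_1\cdots\lambda_k}{\lambda_k^4}. \tag{11}$$

*Proof:* By theorem 1 it suffices to show that (11) is equivalent to $\texttt{Unique}(f,\gamma)$.

Suppose that the inequality fails for some $k$. If $\lambda_{k+1}=\lambda_k$, it also fails for $k+1$. So we may assume $k=d$ or $\lambda_{k+1}<\lambda_k$. There is then a linear surjection $\pi:\mathbb R^d\to\mathbb R^k$ with $\pi A=A_1\pi$, where $A_1$ has eigenvalue moduli $\lambda_1,\dots,\lambda_k$. Choose a smooth $\chi\ge0$ with compact support in $\mathbb R^k\setminus\{0\}$ that is positive somewhere in the interior of $\pi\Omega$. As is usual for eigenfunctions of composition operators, we sum over whole orbits:

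$$u_1=\sum_{n\in\mathbb Z}\gamma^n\chi\circ A_1^n.$$

On a bounded set, only finitely many terms with $n\ge0$ are nonzero. The term with $n=-j<0$ has $H^2(\mathbb R^k)$ norm at most a constant times

$$\gamma^{-j}|\det A_1|^{j/2}\|A_1^{-j}\|^2.$$

The $j$-th root of this expression tends to $\gamma^{-1}(\lambda_1\cdots\lambda_k)^{1/2}\lambda_k^{-2}<1$. Hence $u=u_1\circ\pi$ is a nonzero element of $H^2$. Shifting the index shows that $Bu=0$.

Now suppose that (11) holds. A solution $u\in H^2$ of $Bu=0$ extends to $H^2_{\rm loc}(\mathbb R^d)$ by $u=\gamma^nu\circ A^n$. We prove by induction on $d$ that every complex-valued $u\in H^2_{\rm loc}(\mathbb R^d)$ with

$$u=\zeta\,u\circ A,\qquad\zeta\in\mathbb C,\quad|\zeta|\le\gamma,$$

vanishes. The argument uses only the assumptions on the eigenvalues. For $d=0$ the claim follows from $\zeta\ne1$.

Let $Aa=\omega a$ with $a\ne0$ and $|\omega|=\lambda_d$. Let $Y$ be the real invariant subspace spanned by the real and imaginary parts of $a$. Each of the functions $g=\partial_a^2u$, $\partial_a\partial_{\bar a}u$, $\partial_{\bar a}^2u$ satisfies $|g|=|\zeta|\lambda_d^2\,|g\circ A|$. For every ball $X$ it follows that

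$$\int_X|g|^2=\Big(\frac{|\zeta|^2\lambda_d^4}{|\det A|}\Big)^n\int_{A^nX}|g|^2.$$

The factor is at most one by (11), and $A^nX$ shrinks to the origin. Hence $g=0$.

In coordinates $y$ on $Y$ and $z$ on a complement, we thus have $u=u_0(z)+\sum_i y_iu_i(z)$. The coefficients lie in $H^2_{\rm loc}$, since they are obtained by integrating $u$ against test functions of $y$. So $\partial_au$ is an $H^2_{\rm loc}$ function on $\mathbb R^d/Y$, and it satisfies $\partial_au=\zeta\omega\,(\partial_au)\circ A$.

The map induced on this quotient has eigenvalue moduli $\lambda_1,\dots,\lambda_{d-\dim Y}$, so the induction hypothesis applies. It gives $\partial_au=0$, and likewise $\partial_{\bar a}u=0$. Thus $u$ itself is a function on the quotient, and a second application gives $u=0$. ♢

The terms of (11) with $k\le4$ are at least one, so failure requires $d\ge5$. It is caused by spikes with a small Sobolev norm, a phenomenon also known in semi-supervised learning (Nadler et al., 2009).

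For an explicit example let $A=\lambda R$, where $R$ is a rotation and $A\Omega\subset\Omega$. Almost every rotation is transversal, and rotations near the identity allow any $\lambda<1$. Condition (11) reads $\gamma^2\le\lambda^{d-4}$. In dimension six, RG therefore fails as soon as the discount factor exceeds the contraction factor.

Write $\gamma=\lambda^s$, assume $s<d/2-2$, and reward the agent for reaching the origin:

$$r(x)=\exp(-|x|^2/\sigma^2),\qquad0<\sigma\le1.$$

The first term of the series for $V$ with $\lambda^n\le\sigma$ shows that $V\ge c\sigma^s$ on $\Omega$. A second solution of (1) is $W(x)=-\sum_{n\ge1}\gamma^{-n}r(\lambda^{-n}x)$. A Gaussian of width $t\le1$ has $H^2$ norm at most $Ct^{d/2-2}$, so $\|W\|_{H^2}\le C\sigma^{d/2-2}$. From (9) we obtain

$$\limsup_{h\to0}\frac{\|V_h\|}{\|V\|}\le C\sigma^{d/2-2-s}. \tag{12}$$

For a narrow goal, the relative error of RG is thus close to 100% on all sufficiently fine grids.

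### 3.2. TD(0) Algorithm

This failure cannot be blamed on the data or on the approximator. Let $\mu_h$ be uniform and put $b_j(g)=h^{-d}\int\varphi_jg$. Up to a scaling of $\alpha$, the synchronous TD(0) update of $v=\sum_iw_i\varphi_i$ is $w\leftarrow w+\alpha\,b(r-Bv)$.

**Proposition 4** *For every $d$ and $\gamma$ there is $a_0>0$ with the following property. Let $f(x)=Ax$ on $[-1,1]^d$ with $\|A\|_\infty\le a_0$, and let $r\in C^2$. On every sufficiently fine grid, TD(0) converges for small $\alpha$. Its limit differs from $V$ by $O(h^2)$ in the maximum norm.*

*Proof:* In this proof the constants do not depend on $A$. Let $\xi_i$ be the nodes and let $M_{ij}=b_i(\varphi_j)$. The symmetric matrix $M$ has eigenvalues in $[c,1]$ and couples only neighbouring nodes. Its row sums lie in $[0,1]$ and equal one at interior nodes. For $\operatorname{Re}z\ge0$,

$$G:=(zI+M)^{-1}=\sum_{n\ge0}(1+z)^{-n-1}(I-M)^n.$$

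As in (Demko et al., 1984), this gives $|G_{ij}|\le C\exp(-c|\xi_i-\xi_j|/h)$, uniformly in $z$. Moreover,

$$GM\mathbf 1=\frac{1}{1+z}\mathbf 1-\frac{z}{1+z}G(\mathbf 1-M\mathbf 1).$$

The vector $\mathbf 1-M\mathbf 1$ is supported on the boundary. Hence $|(GM\mathbf 1)_i|\le1+o(1)$ for $\xi_i\in\Omega/2$.

Suppose that complex weights $w$ satisfy $zw+b(Bv)=y$, or equivalently $w=G(\gamma\,b(v\circ f)+y)$. Let $m$ be the maximum of $|w_i|$ over the nodes in $\Omega/2$. For $a_0,h\le1/4$, we have $|v\circ f|\le m$ and $\operatorname{Lip}(v\circ f)\le Ca_0m/h$. Compare $v\circ f$ with the constant $v(f(\xi_i))$. The decay of $G$ gives

$$\big|w_i-\gamma\,v(f(\xi_i))(GM\mathbf 1)_i\big|\le Ca_0m+C\|y\|_\infty.$$

Thus $m\le(\gamma+Ca_0+o(1))m+C\|y\|_\infty$. For small $a_0$ this implies $m\le C\|y\|_\infty$, and then $\|w\|_\infty\le C\|y\|_\infty$.

Taking $y=0$ shows that all eigenvalues of $w\mapsto b(Bv)$ have positive real part. So the iteration matrix has spectral radius below one for small $\alpha$. Now take $z=0$, and let $v$ be the TD limit minus $I_hV$. Then $y=b(B(V-I_hV))=O(h^2)$, which proves the error bound. ♢

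For every $d\ge5$ and every $\gamma$, a small $\lambda$ makes both (12) and proposition 4 applicable. Both algorithms then converge on the same data, but only TD(0) approaches the value function.

### 3.3. Convergence to a Wrong Function

If the dynamics expand distances, a smooth reward can have a rough value function. The RG algorithm may then prefer an unbounded solution even in dimension one. In the following counterexample its limit can be identified.

**Theorem 3** *Let $d\ge1$ and $\theta=\min\{d/2,2\}$. Let $K\ge2$ be an even integer with $\gamma K^\theta>1$, and let $\Lambda>K$. Assume $q_h\ge h^{-d/2}$ in (3). Then there are $\lambda,\delta\in(0,1)$ and a nonsingular $C^\infty$ map $f$ of $[0,1]^d$ with the following properties. Its Lipschitz constant is at most $\Lambda$, and $f(x)=\lambda x$ on $[0,\delta]^d$. For every $C^2$ reward that vanishes outside $[0,\delta)^d$,*

$$V_h\to W,\qquad W(x):=-\sum_{n\ge1}\gamma^{-n}r(\lambda^{-n}x), \tag{13}$$

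*in $L^2([\eta,1]^d)$ for every $\eta\in(0,1)$. Here $r$ is extended by zero.*

*Proof:* We first construct $f$. Choose $s>0$ with $s+\log(1/\gamma)/\log K<\theta$, and define $\lambda$ by $\lambda^s=\gamma$. Put

$$L=K\,\frac{1-\lambda\delta}{1-\delta},\qquad\tau=(K/L)^d<1,\qquad\beta=-\frac{\log(\gamma\sqrt\tau)}{\log(\tau L)}.$$

As $\delta\to0$, we have $L\to K$ and $\beta\to\log(1/\gamma)/\log K$. Fix $\delta$ so small that $L<\Lambda$, $\tau L>1$ and $\beta+s<\theta$.

Let $f_1(t)=\lambda t$ on $[0,\delta]$. Divide $[\delta,1]$ into $K$ equal pieces, on which $f_1$ alternately rises and falls between $\lambda\delta$ and $1$ with slope $\pm L$. The last piece is falling. Let $t_0$ be its point with $f_1(t_0)=\delta$, and put $J=[\delta,t_0]$. The interior of each piece contains a subinterval of $J$ that is mapped affinely onto $J$.

Smooth the corners without changing $f_1$ on these $K$ subintervals or on $[0,\delta]$. Since $L<\Lambda$, we can keep the corner values and arrange $0<|f_1'|\le\Lambda$ inside each piece. Finally, let $f(x)=(f_1(x_1),\dots,f_1(x_d))$.

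Next we show that $W$ can be fitted with a small residual. From here on, constants may depend on $r$. We have $BW=r$ on $\Omega\setminus\{0\}$. In $[0,\delta)^d$ this follows by shifting the index. Elsewhere some coordinate of $f(x)$ is at least $\lambda\delta$, so $r(x)$, $W(x)$ and $W(f(x))$ all vanish.

Only terms with $\lambda^{-n}|x|\le\sqrt d$ contribute to (13). Therefore $|\nabla^jW(x)|\le C|x|^{-s-j}$ for $j\le2$. Let $W_h$ interpolate $W$ at the nodes, with value zero at the origin. Then $|W_h|\le Ch^{-s}$ everywhere, and $|W-W_h|\le Ch^2|x|^{-s-2}$ for $|x|\ge Ch$. It follows that

$$|BW_h-r|\le Ch^2(|x|+h)^{-s-2}.$$

Integrating with (3) gives $\|BW_h-r\|_h\le Ch^{\theta-s}$. Put $e=V_h-W_h$. By (2), (6) and $q_h\ge h^{-d/2}$,

$$\|Be\|\le C\|Be\|_h\le Ch^{\theta-s}. \tag{14}$$

We now bound $e$ on $J^d$. There are $K^{dn}$ disjoint cubes in $J^d$, of width $L^{-n}|J|$, that $f^n$ maps affinely onto $J^d$. Their union $Y_n$ has volume $\tau^n|J|^d$. For $j\le n$, a change of variables gives $\|g\circ f^j\|^2_{L^2(Y_n)}=\tau^j\|g\|^2_{L^2(Y_{n-j})}$. Since $e-\gamma^ne\circ f^n=\sum_{j<n}\gamma^j(Be)\circ f^j$, we obtain

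$$\|e-\gamma^ne\circ f^n\|_{L^2(Y_n)}\le\|Be\|/(1-\gamma). \tag{15}$$

The cubes that meet a grid hyperplane have total volume at most $CL^{-n}/h$. Choose the least $n$ with $(\tau L)^n\ge C_0/h$, where $C_0$ is a large constant. Then at least half of the cubes lie within single simplices. By (15), one such cube $Z$ satisfies

$$\|e-\gamma^ne\circ f^n\|_{L^2(Z)}^2\le CK^{-dn}\|Be\|^2.$$

Since $e$ is affine on $Z$, the function $\ell=\gamma^{-n}e\circ(f^n|_Z)^{-1}$ is affine on $J^d$. Changing variables yields

$$\|e-\ell\|_{L^2(J^d)}\le C(\gamma\sqrt\tau)^{-n}\|Be\|\le Ch^{-\beta}\|Be\|. \tag{16}$$

No nonzero affine function has $B\ell=0$ on $Y_1$. Indeed, $f'=LI$ on one cube of $Y_1$ and $f'=-LI$ on another. This forces $\nabla\ell=0$, and then $\ell=0$. Equivalence of norms therefore gives

$$\|\ell\|_{L^2(J^d)}\le C\|B\ell\|_{L^2(Y_1)}\le C\|Be\|+C\|e-\ell\|_{L^2(J^d)}.$$

Together with (14) and (16), this shows $\|e\|_{L^2(J^d)}\le Ch^{\theta-s-\beta}\to0$.

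Finally we propagate this convergence. For compact $X\subset\Omega$, the area formula and $\gamma\,e\circ f=e-Be$ give

$$\|e\|_{L^2(f(X))}\le\Lambda^{d/2}\|e\circ f\|_{L^2(X)}\le C\big(\|e\|_{L^2(X)}+\|Be\|\big).$$

We have $f^k(J^d)=[\lambda^k\delta,1]^d$ for $k\ge1$. Hence $e\to0$ in $L^2([\eta,1]^d)$ for every $\eta>0$. On these cubes $W_h\to W$ uniformly, which proves (13). ♢

The function $W$ sums the rewards that lie before $x$ on its trajectory, with the sign reversed. For a nonzero reward $r\ge0$ we have $V\ge r\ge0$, whereas $W\le0$ and $W\ne0$. Taking $K$ large gives such an example for every dimension and every discount factor.

For $d\le4$, take $\gamma$ slightly above $K^{-d/2}$ and $\Lambda$ slightly above $K$. Then $\gamma^2\Lambda^d$ is arbitrarily close to one, so the constant 1 in (5) cannot be increased. By theorem 2 the restriction $d\le4$ cannot be relaxed either, however small $\Lambda$ is.

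## 4. Conclusions

We have shown that the convergence of the RG algorithm on every grid does not make it consistent under refinement, even for smooth deterministic problems with full coverage. For transversal dynamics and $C^2$ value functions, consistency is equivalent to uniqueness for the Bellman equation in $H^2$. For linear systems this gives the exact threshold (11). For general smooth nonsingular dynamics, condition (5) is sufficient and neither of its constants can be improved. Outside these ranges, RG can miss almost the entire value function where TD(0) is accurate, or it can converge to a function of the opposite sign.

The results are asymptotic, and we have not estimated how fine a grid must be before the failure appears. Theorem 1 also determines the selected solution only through the bound (9). Whether it minimises an explicit functional remains open.
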